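# Proximal Equilibrium Operators Which Solve Infinitely Many Convex Programs with Logarithmic Rank, Width Two, and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal equilibrium operators (PEOs) are neural operators which take a smooth convex loss $g$ on a Hilbert space and return an approximate minimizer of $f+g$, where the non-smooth term $f$ is fixed. Kratsios, Neufeld, and Schmocker certified accuracy $\eta$ with rank and width $\mathcal O(\log(1/\eta))$ and depth $\mathcal O(1/\eta)$. We reduce the depth to a fixed power of $\log(1/\eta)$ and the width to two, while keeping the rank logarithmic. No strong convexity or contraction is assumed, and the hypothesis on the losses is weaker. For arbitrary $f$, the operator is given by an explicit algorithm and carries logarithmically many nonnegative slack variables. If the proximal map of $f$ is not affine and the domain of $f$ is not too thin, the slack variables can be removed, so the bounds hold in the original architecture with its original activation. Our operators approximate the Tikhonov selector. A change of selector is unavoidable: approximating the forward–backward iterate used previously requires polynomially many loss evaluations.

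**Keywords:** Certifiable Machine Learning, Convex Optimization, Operator Learning, Proximal Operators, Ellipsoid Method.

## 1. Introduction

Let $X$ be a separable Hilbert space. We study the loss-to-solution map
$$
g\ \longmapsto\ \operatorname*{argmin}_{x\in X}\ \ell_{f,g}(x),\qquad \ell_{f,g}:=f+g. \tag{1.1}
$$
The convex function $f$ is fixed and may encode constraints or a penalty. The smooth convex loss $g$ ranges over an infinite family $\mathfrak G$. One wants a single small network which reads finitely many values of $g$ and solves every problem in the family.

Kratsios, Neufeld, and Schmocker [1] introduced proximal equilibrium operators for this purpose. Their Algorithmic Approximation Theorem unrolls forward–backward splitting, one iteration per layer. Under exponential decay assumptions, objective accuracy $\eta$ then costs logarithmic rank and width, but depth of order $1/\eta$. They obtain logarithmic depth when the iteration is a uniform contraction. We show that polylogarithmic depth is possible without any contraction.

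### 1.1. Main Contributions

Let $\eta$ be the objective slack of a continuous solution selector, let $\varepsilon$ be the error with which it is approximated, and put $N:=\log_2(4/(\eta\varepsilon))$. In the table, $c_0$ is an absolute constant.

| | Non-smooth term | Activation | Rank | Width | Depth |
|---|---|---|---|---|---|
| [1] | any | proximal | $\mathcal O(N)$ | $\mathcal O(N)$ | $\mathcal O(1/\eta)$ |
| Theorem 3.3 | any | proximal, with slack variables | $\mathcal O(N)$ | $2$ | $\mathcal O(N^{c_0})$ |
| Theorem 3.5 | non-degenerate | proximal | $\mathcal O(N)$ | $2$ | $\mathcal O(N^{c_0})$ |

The decay assumptions reduce (1.1) to a monotone equation in $n=\mathcal O(N)$ unknowns, which the ellipsoid method solves in polynomially many steps. Three obstacles prevent a PEO from simply unrolling that method.

1. An ellipsoid has about $n^2$ parameters, whereas the state has $\mathcal O(n)$ coordinates. Packing many numbers into one coordinate requires rounding, and a continuous network must sometimes round incorrectly. We repeat the method with shifted grids whose meshes increase from step to step. For every loss, one repetition then stays away from all rounding thresholds.
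2. The original activation is a multivariate Lipschitz map which we cannot choose. We build a rectifier from it with exponentially small error.
3. A PEO reads the loss only at fixed translates of its state, so moving to a query point overwrites its memory. We hide the memory in the low-order digits of the query point, protected by an error-correcting code.

### 1.2. Secondary Contributions

We require decay of the gradients only on a ball. This admits quadratic losses, which the global condition of [1] excludes. We recover the objective guarantees of [1] at the new depth (Theorem 3.6). We also show that the selector of [1] cannot be approximated with polylogarithmic size by any deterministic method based on loss values (Proposition 3.7).

### 1.3. Related Work

We know of no improvement on the depth bound of [1]. An earlier version of that paper announced logarithmic depth; the current version claims it only under contraction. Accelerated splitting [4] needs $\mathcal O(\eta^{-1/2})$ iterations, and this order is optimal in high dimension [15]; see [20] for methods using exact function values. We pass this barrier because the effective dimension is logarithmic.

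Ellipsoid methods are classical [15], and their use for fixed points of weak contractions is due to [18, 7]. A general compilation of numerical algorithms into networks is given in [10]. There the width of the network follows that of the circuit, and the non-linearity is assumed definable. Memory lower bounds for convex optimization [13, 14] count bits, so they do not conflict with our use of few real registers.

Several of our tools are borrowed. Bit extraction goes back to [2], and [19] uses it to simulate wide networks by narrow ones outside a small set of inputs. Rounding after a shift is the device of Saks and Zhou [16], and shifted copies remove exceptional sets in [12]. We linearize the activation as in [9], use the density argument of [11], and iterate towards a step function as in [17]. Our code is $\ell^1$ decoding [5] on a Kashin subspace [8], carried out with geometrically decreasing steps as in [6].

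### 1.4. Organization of Paper

Section 2 recalls the model. Section 3 states the guarantees, Section 4 gives examples, and Section 5 concludes. All proofs are in Section 6.

## 2. Preliminaries

**Notation.** Fix an orthonormal basis $(e_j)_{j\ge0}$ of $X$. Let $P_R$ be the orthogonal projection onto $E_R:=\operatorname{span}\{e_0,\dots,e_{R-1}\}$, which we identify with $\mathbb R^R$. Write $\partial_jg:=\langle\nabla g,e_j\rangle$ and $t_+:=\max\{t,0\}$. The map $\operatorname{clip}_{[a,a']}$ projects each coordinate onto $[a,a']$, and $\iota_C$ is the convex indicator of $C$.

**The Loss Space.** Let $\mathcal X_\lambda$ consist of the convex $C^1$ functions on $X$ with $\lambda$-Lipschitz gradient. It carries the topology of uniform convergence of $g$ and $\nabla g$ on compact sets. For $g\in\mathcal X_\lambda$ and $\delta>0$, the difference quotient
$$
\Delta_jg(x):=\frac{g(x+\delta e_j)-g(x)}{\delta}
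$$
is $\lambda$-Lipschitz in $x$ and lies within $\lambda\delta/2$ of $\partial_jg(x)$.

**Proximal Maps.** Let $f:X\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous, and let $h>0$. Write
$$
\operatorname{prox}(u):=\operatorname*{argmin}_y\ \{hf(y)+\tfrac12\|y-u\|^2\}.
$$
We use the following standard facts [3].

- The map is firmly nonexpansive:
$$
\|\operatorname{prox}(u)-\operatorname{prox}(v)\|^2\le\langle u-v,\operatorname{prox}(u)-\operatorname{prox}(v)\rangle. \tag{2.1}
$$
- If $\varphi$ differs from $hf+\frac12\|\cdot\|^2$ by a constant, then $u\in\partial\varphi(\operatorname{prox}(u))$ and $\operatorname{prox}=\nabla\varphi^*$.
- For convex $g\in C^1$, the minimizers of $f+g$ are the fixed points of $\operatorname{prox}\circ(I-h\nabla g)$.
- For $g\in\mathcal X_\lambda$ and $0<t\le2/\lambda$, the map $I-t\nabla g$ is nonexpansive.

### 2.1. The Proximal Equilibrium Operator

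Let $\sigma_R:=P_R\operatorname{prox}|_{E_R}$. As in [1], this map is available as an exact oracle.

**Definition 2.1 (PEO [1]).** A PEO of rank $R$, width $M$, and depth $L$ with activation $\sigma_R$ is a map $\mathcal G(g):=x^{(L)}$, where $x^{(0)}=0$ and
$$
x^{(l+1)}=\gamma^{(l)}x^{(l)}+(1-\gamma^{(l)})\,\sigma_R\Big(A^{(l)}x^{(l)}+B^{(l)}\big(g(x^{(l)}+x^{(l)}_m)\big)_{m=1}^M+b^{(l)}\Big).
$$
The matrices, the biases, the shifts $x_m^{(l)}\in E_R$, and the gates $\gamma^{(l)}\in[0,1]$ do not depend on $g$.

For $n<R$, let $\sigma_n\oplus\operatorname{ReLU}$ apply $\sigma_n$ to the first $n$ coordinates and $t\mapsto t_+$ to each of the others. This is the activation of Definition 2.1 for $f$ with $R-n$ nonnegative *slack variables* inserted. Precisely, it belongs to
$$
\tilde f(x):=f(\Pi x)+\iota_{\{\langle x,e_j\rangle\ge0,\ n\le j<R\}}(x),
$$
where $\Pi$ deletes the coordinates $n,\dots,R-1$ and shifts the later ones down.

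## 3. Main Guarantee

**Assumption 3.1 (Splitting and Local Compression).** Fix $\lambda>0$, $r,D,C_f\ge0$, $h\in(0,1/\lambda]$, and a nonempty family $\mathfrak G\subseteq\mathcal X_\lambda$. Put $B:=2D+2+h\sqrt r$. For every $g\in\mathfrak G$:

(i) $\ell_{f,g}$ has a minimizer of norm at most $D$;

(ii) $\|(I-P_R)\operatorname{prox}(u)\|\le C_f2^{-R}$ for all $R\ge1$ and $u\in E_R$ with $\|u\|\le B$;

(iii) $\|(I-P_R)\nabla g(x)\|^2\le r2^{-R/2}$ for all $R\ge0$ and $\|x\|\le2D+1$.

These are the hypotheses of [1], except that (iii) is imposed there for all $x\in X$. We call $\lambda,h,r,D,C_f$ the structural constants. For $\eta\in(0,1]$, define
$$
\mu:=\frac{\eta}{2h+D^2},\qquad S_\eta(g):=\operatorname*{argmin}_{x\in X}\Big\{\ell_{f,g}(x)+\frac\mu2\|x\|^2\Big\}. \tag{3.1}
$$

**Proposition 3.2 (Continuous Approximate Solution Selector).** Under Assumption 3.1(i), the map $S_\eta:\mathfrak G\to X$ is well defined and continuous. Moreover, $\|S_\eta(g)\|\le D$ and $\ell_{f,g}(S_\eta(g))-\inf_X\ell_{f,g}\le\eta$.

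### 3.1. The Main Result: A Certified Construction of Polylogarithmic Depth

> **Algorithm 1 (PEO of Polylogarithmic Depth).**
> **Input:** the structural constants and $\eta,\varepsilon\in(0,1]$.
> 1. Set $\omega\gets h\mu$. Let $n\ge1$ be the least integer with $d_n:=h\sqrt r\,2^{-n/4}+C_f2^{-n}\le\omega\varepsilon/12$.
> 2. Set $b\gets\lceil\log_2\max\{8/(\omega\varepsilon),\,2B+1\}\rceil$.
> 3. Write out the solver of Proposition 6.5 with parameters $(n,b)$.
> 4. Replace each basic instruction by one layer, and each oracle call by $n+2$ layers, as in Section 6.4.
> 5. Append a layer which applies $\sigma_n$ to the result and sets the slack variables to zero.

**Theorem 3.3 (Polylogarithmic Algorithmic Approximation).** There is an absolute constant $c_0$ with the following property. Under Assumption 3.1, let $\eta,\varepsilon\in(0,1]$ and $N:=\log_2(4/(\eta\varepsilon))$. Algorithm 1 returns a PEO $\mathcal G$ with activation $\sigma_n\oplus\operatorname{ReLU}$ such that
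$$
\sup_{g\in\mathfrak G}\|S_\eta(g)-\mathcal G(g)\|\le\varepsilon,\qquad R=\mathcal O(N),\quad M=2,\quad L=\mathcal O(N^{c_0}). \tag{3.2}
$$
Only $\mathcal O(N^8)$ layers use values of $g$. The weights depend only on the input of the algorithm. They are computed in $\mathcal O(N^{c_0})$ arithmetic operations and have magnitude $2^{\mathcal O(N^{c_0})}$. All implied constants depend only on the structural constants.

The slack variables provide memory and a non-linearity. Under the next condition, $f$ provides both.

**Assumption 3.4 (Non-Degeneracy).**

(a) The map $\operatorname{prox}$ is not affine.

(b) There is $a_f\ge1$ such that, for every $m\ge1$, the set $\{P_my:\|y\|\le2^{a_fm},\ f(y)\le2^{a_fm}\}$ contains a ball of $E_m$ of radius $2^{-a_fm}$.

Condition (b) holds whenever $f$ is bounded above on some ball of $X$. It also holds for many $f$ whose domain has empty interior; see Section 4.

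**Theorem 3.5 (Approximation with the Original Activation).** Under Assumptions 3.1 and 3.4, for all $\eta,\varepsilon\in(0,1]$ there is a PEO with activation $\sigma_R$ satisfying (3.2). The exponent $c_0$ is again absolute, and the implied constants may also depend on $f$.

**Theorem 3.6 (Near Optimal Value).** Let $\mathcal G$ be the operator of Theorem 3.3 or 3.5. Suppose that $f$ is finite and $\lambda_f$-Lipschitz on $\{\|x\|\le2D+1\}$. Then
$$
\sup_{g\in\mathfrak G}\Big[\ell_{f,g}(\mathcal G(g))-\inf_X\ell_{f,g}\Big]\le\eta+(\lambda_f+\sqrt r)\varepsilon .
$$
If instead $f=\iota_C$ and $P_m(C)\subseteq C$ for all $m\ge1$, then $\mathcal G(g)\in C$ and the bound holds with $\lambda_f=0$.

Taking $\varepsilon=\eta$ gives objective error $\mathcal O(\eta)$ with polylogarithmically many parameters in total.

### 3.2. Discussion

**Why Change the Selector?** The selector of [1] is the forward–backward iterate $x^g_{L_\eta}$, where
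$$
x_0^g=0,\qquad x^g_{l+1}=\operatorname{prox}(x_l^g-h\nabla g(x_l^g)),\qquad L_\eta=\max\{1,\lceil D^2/(2h\eta)\rceil\}.
$$
It has the same continuity and optimality guarantees as (3.1), but it is exponentially harder to approximate.

**Proposition 3.7 (Cost of the Forward–Backward Selector).** Let $f$ be the indicator of the closed unit ball, let $\lambda=h=r=D=1$ and $C_f=0$, and let $\eta<1/2$. Suppose that a deterministic method evaluates $g$ at most $Q$ times and returns $x^g_{L_\eta}$ within $\varepsilon$, for every $g\in\mathcal X_1$ satisfying (iii) on all of $X$. Then
$$
Q+1\ge\tfrac1{110}(\eta+\varepsilon)^{-1/2}.
$$
In particular, this holds with $Q=LM$ for any PEO achieving that accuracy.

**Can the Rank Be Reduced?** Not for the selector (3.1). Take $f=\frac12\|\cdot\|^2$, $h=1$, and the losses $g_j=-2^{-j/4}\langle e_j,\cdot\rangle$. Then $S_\eta(g_R)=2^{-R/4}e_R/(1+\mu)$ is orthogonal to $E_R$. Error $\varepsilon$ therefore forces $R\ge4\log_2(1/(2\varepsilon))$.

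**What Is Not Claimed?** The exponent $c_0$ is large and has not been optimized, so the results are asymptotic. Our depth depends polylogarithmically on $\varepsilon$, whereas that of [1] does not depend on $\varepsilon$. Theorem 3.5 is an existence statement and does not bound the magnitude of the weights.

## 4. Examples

**Quadratic Losses.** Let $g(x)=\frac12\|\mathcal Ax-y\|^2$, where $\|\mathcal A\|^2\le\lambda$, $\|y\|\le C$, and $\|\mathcal A(I-P_R)\|\le C2^{-R/4}$ for all $R\ge0$. Then (iii) holds with $\sqrt r=C(\sqrt\lambda(2D+1)+C)$. Its global version fails unless $\mathcal A=0$.

**The Lasso.** Let $f(x)=\sum_j|\langle x,e_j\rangle|$. Its proximal map is soft thresholding, which is not affine and preserves each $E_R$. Thus (ii) holds with $C_f=0$. Since $f\le\sqrt m$ on the unit ball of $E_m$, Assumption 3.4 holds. For the losses above, comparison with $x=0$ gives (i) with $D=C^2/2$. Hence Theorem 3.5 applies, with both $\mathcal A$ and $y$ varying.

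**Constraints.** The projection onto a closed convex set is affine only if the set is an affine subspace. So Assumption 3.4 holds for the indicator of every closed convex proper subset with nonempty interior, such as the capital constraint in the hedging example of [1]. It also holds for the cone of nonnegative functions in $L^2$, with any basis, which is the portfolio constraint in [1]. Indeed, $\sum_{j<m}|e_j|+v\ge0$ for every $v$ in the unit ball of $E_m$. In these cases, Assumption 3.1 must be checked separately.

## 5. Conclusion

The linear depth in [1] comes from forward–backward splitting and is not a limitation of PEOs. Polylogarithmic depth suffices at the same order of rank and at width two. We do not know the best exponent. We also do not know whether slack variables are needed when Assumption 3.4 fails, for instance when $f=0$.

## 6. Proofs of the Solver Guarantees

Throughout, $\operatorname{poly}$ denotes a polynomial bound of absolute degree. Its coefficients may depend on the structural constants and, in Section 6.5, on $f$.

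### 6.1. The Selector and Its Finite-Rank Reduction

Put $\omega:=h\mu\in(0,1/2]$ and $\Phi_g:=(1-\omega)I-h\nabla g$. Since $h/(1-\omega)\le2/\lambda$, the map $\Phi_g$ is $(1-\omega)$-Lipschitz.

*Proof of Proposition 3.2.* The contraction $\operatorname{prox}\circ\Phi_g$ has a unique fixed point $S$, which is the unique minimizer in (3.1). For the minimizer $x^\star$ in (i),
$$
0\le\ell_{f,g}(S)-\ell_{f,g}(x^\star)\le\tfrac\mu2(\|x^\star\|^2-\|S\|^2).
$$
This gives both bounds. Subtracting the fixed-point equations for $g$ and $\tilde g$ gives $\|S_\eta(\tilde g)-S\|\le\mu^{-1}\|\nabla\tilde g(S)-\nabla g(S)\|$, which proves continuity. ∎

Let $n$ and $b$ be as in Algorithm 1. Both are $\mathcal O(N)$. For $m\ge n$, define
$$
F_{g,m}(u):=u-P_n\Phi_g(\sigma_m(u)),\qquad u\in E_n. \tag{6.1}
$$
This map is $2$-Lipschitz and $\omega$-strongly monotone, so it has a unique zero.

**Lemma 6.1 (Finite-Rank Reduction).** Under Assumption 3.1, $\|F_{g,m}(0)\|\le2B+1$. If $u\in E_n$ lies within $\omega\varepsilon/4$ of the zero of $F_{g,m}$, then $\|\sigma_m(u)-S_\eta(g)\|\le\varepsilon$.

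*Proof.* Write $S=S_\eta(g)$ and $F=F_{g,m}$. Let $\mathcal K:=\{x\in E_n:\|x-S\|\le D+1\}$, which contains $0$. For $x\in\mathcal K$ we have $\|x\|\le2D+1$, and hence $\|P_n\Phi_gx\|\le B$. Conditions (ii) and (iii) give $\|\sigma_n(P_n\Phi_gx)-\operatorname{prox}(\Phi_gx)\|\le d_n$. Therefore
$$
\|\sigma_n(P_n\Phi_gx)-S\|\le(1-\omega)\|x-S\|+d_n .
$$
Since $d_n\le\omega$, the contraction $\sigma_n\circ P_n\Phi_g$ preserves $\mathcal K$. Its fixed point $\bar x$ satisfies $\|\bar x-S\|\le d_n/\omega$.

Put $\bar u:=P_n\Phi_g\bar x$. Then $\|\bar u\|\le B$ and $\sigma_n(\bar u)=\bar x$. By (ii), $\|\sigma_m(\bar u)-\bar x\|\le d_n$, so $\|F(\bar u)\|\le d_n$. This gives the bound on $F(0)$. Strong monotonicity gives $\|u-\bar u\|\le(\|F(u)\|+d_n)/\omega$. Consequently,
$$
\|\sigma_m(u)-S\|\le(\|F(u)\|+3d_n)/\omega\le\varepsilon/2+\varepsilon/4 . \qquad∎
$$

### 6.2. Register Programs

A *program* on $k$ registers is a finite list of maps $\mathbb R^k\to\mathbb R^k$, called instructions, which are applied in order. The *basic* instructions are:

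- **(A)** apply an affine map;
- **(R)** replace one register $t$ by $t_+$.

They compute maxima, minima, absolute values, and clips with $\mathcal O(1)$ scratch registers. Subroutines reset their scratch registers to zero before and after use.

A program has *size* at most $s$ if it has at most $s$ registers and $s$ instructions, and each instruction is $2^s$-Lipschitz with a value of norm at most $2^s$ at the origin. When instructions involve an oracle or a loss, these bounds must hold uniformly over the admissible ones.

**Lemma 6.2 (Stability).** A program of size $s$ is $2^{s^2}$-Lipschitz. Started at $0$, its states have norm at most $\Gamma_s:=2^{3s^2}$. Suppose each instruction is executed with error at most $\zeta\le1/\Gamma_s$ on arguments of norm at most $2\Gamma_s$. Then every state changes by at most $\Gamma_s\zeta$.

*Proof.* Lipschitz constants multiply. The states satisfy $\|z_{j+1}\|+2\le2^s(\|z_j\|+2)$. The errors satisfy $\epsilon_{j+1}\le2^s\epsilon_j+\zeta$ as long as $\epsilon_j\le1$. Induction gives the claims. ∎

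**Lemma 6.3 (Digital Subroutines).** Let $b\ge1$ be an integer and $\beta\in(0,1/2]$. Basic programs with $\mathcal O(1)$ registers and size $\operatorname{poly}(b,\log(1/\beta))$ perform the following tasks.

(a) For $|t|<2^b$, compute $\operatorname{dist}(t,\mathbb Z)$.

(b) For $|t|<2^b$, compute a number $\operatorname{fl}(t)$ within $1$ of $t$, which equals $\lfloor t\rfloor$ whenever $t-\lfloor t\rfloor\le1-\beta$.

(c) Evaluate a given NAND circuit with at most $b$ inputs and gates on the binary digits of a nonnegative integer below $2^b$, and return a given linear combination of the gate values.

*Proof.* (a) Replace $t$ by $|t|$. Then, for $j=b-1,\dots,-1$, replace $t$ by $2^j-|t-2^j|$. Step $j$ maps $[0,2^{j+1}]$ into $[0,2^j]$ and preserves the distance to $\mathbb Z$.

(b) Start from $t'=t+2^b$. For $j=b,\dots,0$, set
$$
t'\gets t'-2^j\operatorname{clip}_{[0,1]}\big(1+(t'-2^j)/\beta\big),
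$$
and return $t-t'$. After step $j$ we have $t'\in[-\beta,2^j]$. If $t-\lfloor t\rfloor\le1-\beta$, each clip returns the correct binary digit.

(c) Digit $j$ of an integer $W$ is $\lfloor W/2^j\rfloor-2\lfloor W/2^{j+1}\rfloor$. Part (b) computes it exactly, with $2b$ in place of $b$ and $\beta=2^{-2b}$. The NAND of bits $a,a'$ is $1-(a+a'-1)_+$. Each gate value is appended to $W$ as a new digit by an affine instruction. ∎

Polynomial-time computations have circuits of polynomial size, constructible in polynomial time. So (c) carries out any such computation on data stored in one register, which we call the *tape*.

### 6.3. A Continuous Solver with Linearly Many Registers

In this subsection $n,b\ge1$ are arbitrary integers and $\nu:=2^{-b}$. Let $\mathcal F_{n,b}$ be the set of $2$-Lipschitz, $\nu$-strongly monotone maps $F:\mathbb R^n\to\mathbb R^n$ with $\|F(0)\|\le1/\nu$. The zero $u^\star$ of such a map has norm at most $\nu^{-2}$.

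Let $\tau$ be the largest power of two not exceeding $\nu^2/(4n)$. Put
$$
\rho:=\nu\tau/4,\qquad T:=1+\lceil8n^2\log_2(2/(\nu^2\rho))\rceil .
$$
Given *answers* $v_0,\dots,v_{T-1}\in\mathbb R^n$, define *centers* $c_t$ by $c_0=0$, $H_0=\nu^4I/4$, and
$$
\begin{aligned}
a_t&=v_t\big/\sqrt{\max\{v_t^\top H_t^{-1}v_t,\ 2^{-T}\tau^2\}},&H_t'&=H_t+a_ta_t^\top/n,\\
c_{t+1}&=c_t-\tfrac1{2n}(H_t')^{-1}a_t,&H_{t+1}&=H_t'\big/\big(1+\tfrac1{4n^2}\big).
\end{aligned} \tag{6.2}
$$

**Lemma 6.4 (A Lipschitz Ellipsoid Method).** There are powers of two $1\le\Gamma,\Lambda\le2^{\operatorname{poly}(n,b)}$ such that the following hold for all $F\in\mathcal F_{n,b}$.

(a) For any answers, each point $c$ within distance $1$ of a center satisfies $\|c\|\le\Gamma$ and $\|F(c)\|\le\Gamma-1$.

(b) On answers of norm at most $\Gamma$, the center $c_t$ is a $\Lambda$-Lipschitz function of $(v_0,\dots,v_{t-1})$, where the latter carries the maximum norm. For dyadic answers, it can be computed within $2^{-b'}$ in time polynomial in $n,b,b'$, and the input length.

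(c) If $v_t=F(c_t)$ for all $t$, then $\|v_t\|\le\tau$ for some $t<T$.

*Proof.* Since $a_t^\top H_t^{-1}a_t\le1$, we have $H_t\preceq H_t'\preceq2H_t$. Hence all eigenvalues of $H_t$ lie in $[2^{-T}\nu^4/4,\,2^T]$. Also $\|c_{t+1}-c_t\|\le\|H_t^{-1}\|^{1/2}$. This proves (a).

Consider the convex set on which $c$ and $v$ have norm at most $2\Gamma$, and $H$ is symmetric with eigenvalues in $[2^{-T}\nu^4/8,\,2^{T+1}]$. There, one step of (6.2) is a fixed composition of sums, products, a maximum, inversions of matrices bounded below by $2^{-\operatorname{poly}}I$, and the inverse square root of a number at least $2^{-T}\tau^2$. So one step is $2^{\operatorname{poly}}$-Lipschitz, and so are $T$ steps. By the same estimate, it suffices to compute each step to $b'+\operatorname{poly}(n,b)$ bits. This proves (b).

For (c), suppose that $\|v_t\|>\tau$ for all $t<T$. Then $a_t^\top H_t^{-1}a_t=1$. Fix $u$ with $\|u-u^\star\|\le\rho$. Since $\|c_t-u^\star\|\ge\|v_t\|/2$,
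$$
\langle v_t,c_t-u\rangle\ge\nu\|v_t\|^2/4-\rho\|v_t\|\ge0 .
$$
Write $\|y\|_H^2:=y^\top Hy$. We claim that $\|c_t-u\|_{H_t}\le1$ for all $t\le T$. This holds for $t=0$. If it holds for $t$, then $\xi:=\langle a_t,c_t-u\rangle$ lies in $[0,1]$, and
$$
\|c_{t+1}-u\|_{H_t'}^2=\|c_t-u\|_{H_t}^2+\frac{\xi^2-\xi}{n}+\frac{a_t^\top(H_t')^{-1}a_t}{4n^2}\le1+\frac1{4n^2}.
$$
The claim follows. The final ellipsoid thus contains a ball of radius $\rho$, so $\det H_T\le\rho^{-2n}$. On the other hand,
$$
\frac{\det H_{t+1}}{\det H_t}=\frac{1+1/n}{(1+1/(4n^2))^n}\ge e^{1/(4n)} .
$$
Hence $T\le8n^2\ln(2/(\nu^2\rho))$, contrary to the choice of $T$. ∎

**Proposition 6.5 (Narrow Solver).** There is a program with $2n+\mathcal O(1)$ registers and size $\operatorname{poly}(n,b)$ which, for every $F\in\mathcal F_{n,b}$, returns a point within $2^{-b}$ of the zero of $F$. It consists of basic instructions and $\mathcal O(nT^2)$ oracle calls $u\gets F(u)$ on a block of $n$ registers. It can be written down in time $\operatorname{poly}(n,b)$.

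*Proof.* Let $(c_t,v_t)$ be the exact trajectory of Lemma 6.4(c). Let $K$ be the least power of two exceeding $nT$, and put $\beta:=1/(8K)$. Let $\delta_{T-1}$ be the largest power of two with $\sqrt n\,\delta_{T-1}\le\tau$. Define
$$
\delta_{t-1}:=\delta_t/(64K\Lambda),\qquad t=T-1,\dots,0 .
$$
All these meshes are at least $2^{-\operatorname{poly}(n,b)}$.

*Rounded runs.* For $i\in\{0,\dots,K-1\}$, run $i$ proceeds as follows. At step $t$, it computes a dyadic point $\hat c_t$ within $\delta_{-1}$ of the center determined by its earlier answers $\hat v_0,\dots,\hat v_{t-1}$. It then sets
$$
\xi_{t,j}:=F_j(\hat c_t)/\delta_t+i/K,\qquad\hat v_{t,j}:=\delta_t\lfloor\xi_{t,j}\rfloor\qquad(1\le j\le n).
$$
Thus $\|\hat v_t-F(\hat c_t)\|_\infty\le\delta_t$, and $\|\hat v_t\|\le\Gamma$ by Lemma 6.4(a). The output $y^i$ of the run is the first $\hat c_t$ for which $\|\hat v_t\|$ is smallest.

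We claim that in every run
$$
\|F(\hat c_t)-v_t\|\le\beta\delta_t,\qquad\|\hat v_t-v_t\|_\infty\le2\delta_t. \tag{6.3}
$$
If this holds before step $t$, Lemma 6.4(b) gives $\|\hat c_t-c_t\|\le3\Lambda\delta_{t-1}$. So $\|F(\hat c_t)-v_t\|\le6\Lambda\delta_{t-1}\le\beta\delta_t$, and the second bound follows.

By (6.3) and Lemma 6.4(c), some $\hat v_t$ has norm at most $3\tau$. Hence $\|F(y^i)\|\le4\tau$, and
$$
\|y^i-u^\star\|\le\nu/n\qquad\text{for every }i. \tag{6.4}
$$

*One run avoids all thresholds.* The exact answers $v_t$ do not depend on $i$. For each of the $nT$ pairs $(t,j)$, at most one index $i$ satisfies
$$
\operatorname{dist}(v_{t,j}/\delta_t+i/K,\ \mathbb Z)<1/(2K).
$$
Since $K>nT$, some $i$ satisfies none of these inequalities. By (6.3), in that run
$$
\operatorname{dist}(\xi_{t,j},\mathbb Z)\ge3\beta\qquad\text{for all }t,j. \tag{6.5}
$$

*The program.* We use $n$ registers for queries, $n$ registers for an accumulator $y$, and $\mathcal O(1)$ others. The runs are executed in turn, each starting from an empty tape and a register $w=1$.

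The points $\hat c_t$ and $y^i$ are computed from the tape by Lemmas 6.4(b) and 6.3(c), and copied to the query registers. After each oracle call, the program treats $j=1,\dots,n$ in turn. It sets $w\gets\min\{w,\operatorname{dist}(\xi_{t,j},\mathbb Z)\}$ using Lemma 6.3(a). It then appends $\operatorname{fl}(\xi_{t,j})$ to the tape, after adding a fixed power of two to make it nonnegative.

At the end of the run, let $\tilde y$ be the computed output. The accumulator is updated by
$$
y\gets y+\operatorname{clip}_{[-\theta,\theta]}(\tilde y-y),\qquad\theta:=\Gamma\,(w-\beta)_+/\beta .
$$
If $w\le\beta$, this leaves $y$ unchanged, whatever the other registers contain.

If $w>\beta$, the run was executed exactly. Indeed, suppose all roundings before a given one were exact. Then the corresponding $\xi_{t,j}$ and its distance to $\mathbb Z$ were computed exactly. That distance exceeds $\beta$, so this rounding is exact too. Hence $\tilde y=y^i$, and each coordinate of $y$ moves to a point between its old value and that of $y^i$. In particular, $\|y\|_\infty\le\Gamma$ throughout.

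The same induction shows that a run satisfying (6.5) is exact and ends with $w\ge3\beta$. Then $\theta\ge2\Gamma$, and $y$ is replaced by $y^i$. From that moment on, (6.4) keeps $\|y-u^\star\|_\infty\le\nu/n$. The program returns $y$ after $KT$ oracle calls. ∎

### 6.4. Realization with Slack Variables

*Proof of Theorem 3.3.* By Lemma 6.1, $F_{g,n}\in\mathcal F_{n,b}$ for the parameters of Algorithm 1. The solver therefore finds its zero within $\omega\varepsilon/8$. Let $s=\operatorname{poly}(N)$ be the size of the solver. Add $n$ spare registers, giving $k=3n+\mathcal O(1)$ in total, and put $R:=n+k$.

We store the register vector $z$ in the slack coordinates as $\varsigma(z+o)$. Here $\varsigma>0$ is a small scale, and the offset $o$ depends only on the layer and is initially zero. Thus $z$ is an affine function of the state. All gates are zero. Put $\Gamma':=2^s(2\Gamma_s+1)+1$. This bounds every register value below, by Lemma 6.2.

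For an instruction (A) with result $\tilde z$, feed $\varsigma(\tilde z+\Gamma'\mathbf 1)$ to the slack coordinates. This vector is nonnegative, so it passes through the activation unchanged. For (R), do the same with $\tilde z=z$, but with offset zero in the register to be rectified. Each basic instruction is thus realized exactly by one layer.

For an oracle call at $u$, use $n+1$ layers which all feed $u$ to the first $n$ coordinates. After the first of them, the state $x$ lies within $2\varsigma\Gamma'\sqrt k$ of $\sigma_n(u)$. For $j=0,\dots,n-1$, one of the remaining layers writes
$$
u_j-(1-\omega)x_j+h\,\Delta_jg(x)
$$
into a spare register. This uses the two shifts $0$ and $\delta e_j$. One further layer moves the spare registers into the query block. Since $h\lambda\le1$, each coordinate of $F_{g,n}(u)$ is obtained within $\delta/2+2\varsigma\Gamma'\sqrt k$.

By Lemma 6.2, a choice of $\varsigma$ and $\delta$ of order $2^{-\operatorname{poly}(N)}$ changes the output of the solver by at most $\omega\varepsilon/8$. The last layer feeds this output to $\sigma_n$ and feeds zero to the slack coordinates. Lemma 6.1 gives the error bound. The depth and the weight bounds follow from the size of the solver. Finally, $T=\mathcal O(N^3)$, so $\mathcal O(n^2T^2)=\mathcal O(N^8)$ layers use the loss. ∎

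### 6.5. Realization with the Original Activation

Assumptions 3.1 and 3.4 are now in force. Let $\varphi$ be $hf+\frac12\|\cdot\|^2$ minus its minimum. For each $m$, Assumption 3.4(b) supplies $p\in E_m$, $\rho=2^{-a_fm}$, and $W=2^{\mathcal O(m)}$ with the following property: $\|p\|\le W$, and every point of $E_m$ within $\rho$ of $p$ equals $P_my$ for some $y$ with $\varphi(y)\le W$.

**Lemma 6.6 (Moving into the Interior).** Let $u,p'\in E_m$ with $\|p'-p\|\le\rho/2$, and let $\alpha\in(0,1/2]$. Put $x:=(1-\alpha)\sigma_m(u)+\alpha p'$. Then there is $\bar u\in E_m$ with $\sigma_m(\bar u)=x$ and
$$
\|\bar u\|\le\frac{2(W+\|u\|^2)}{\alpha\rho},\qquad\|\operatorname{prox}(\bar u)-\operatorname{prox}(u)\|^2\le\alpha\big(2W+\|u\|\,\|p'-\sigma_m(u)\|\big).
$$

*Proof.* We have $\varphi(\operatorname{prox}(0))=0$, so the subgradient inequality gives $\varphi(\operatorname{prox}(u))\le\|u\|^2$. For $w\in E_m$, the definition of the conjugate now gives
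$$
\varphi^*(w)\ge\langle w,\sigma_m(u)\rangle-\|u\|^2,\qquad\varphi^*(w)\ge\langle w,p'\rangle+\tfrac\rho2\|w\|-W .
$$
Averaging with weights $1-\alpha$ and $\alpha$ yields
$$
\varphi^*(w)-\langle w,x\rangle\ge\tfrac{\alpha\rho}2\|w\|-W-\|u\|^2 .
$$
The left side vanishes at $w=0$. So it has a minimizer $\bar u\in E_m$ obeying the stated norm bound, and stationarity says $\sigma_m(\bar u)=x$.

Choose $y$ with $P_my=p'$ and $\varphi(y)\le W$. Since $\bar u\in\partial\varphi(\operatorname{prox}(\bar u))$ and $\varphi\ge0$, we get $\langle\bar u,p'-x\rangle\le W$. Moreover,
$$
x-\sigma_m(u)=\tfrac{\alpha}{1-\alpha}(p'-x)=\alpha(p'-\sigma_m(u)).
$$
By (2.1), the squared distance in the statement is at most $\langle\bar u-u,\,x-\sigma_m(u)\rangle$. Use the first expression for the term with $\bar u$, and the second for the term with $u$. ∎

We introduce two more instructions. In them, $A$ and $V$ are matrices of suitable shapes, and $\mathbf b$ is a vector.

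- **(S)** $z\gets z+V\sigma_R(Az+\mathbf b)$.
- **(Q)** $z\gets V\sigma_R(Az)+\mathbf b\,\Delta_jg(\sigma_R(Az))$, for some $j<R$ and $\delta\in(0,1]$.

Instruction (Q) reads the loss, but forgets everything except the query point. Both instructions are Lipschitz, and bounded at the origin, uniformly in $g\in\mathfrak G$.

**Lemma 6.7 (Layer Realization).** Consider a program on at most $R$ registers, started at $0$, with $s$ instructions of types (A), (S), and (Q). Let $u(g)\in E_n$ be its output, where $n\le R$. For every $\zeta>0$, there is a PEO with activation $\sigma_R$, width $2$, and depth at most $2s+1$ which returns $\sigma_R(\tilde u(g))$, where $\tilde u(g)\in E_n$ and $\sup_{g\in\mathfrak G}\|\tilde u(g)-u(g)\|\le\zeta$.

*Proof.* Pad the program to $R$ registers. By Lemma 6.6 with $u=0$, the range of $\sigma_R$ contains a ball. By Rademacher's theorem and the area formula, the Lipschitz map $\sigma_R$ is therefore differentiable at some $u_0$ with invertible derivative $J$.

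We maintain the invariant that $z$ is a fixed affine function of the current state and of two loss values which the next layer can read. Instruction (A) then costs no layer. Instruction (Q) costs one layer, with gate zero and input $Az$; the next layer reads the loss at the shifts $0$ and $\delta e_j$.

For (S), an arbitrarily small perturbation makes $V$ invertible. Use one layer with gate zero and input $u_0+\varsigma J^{-1}V^{-1}z$, and call the resulting state $x$. As $\varsigma\downarrow0$,
$$
z':=\varsigma^{-1}V(x-\sigma_R(u_0))\longrightarrow z,
$$
uniformly for bounded $z$. Use a second layer with gate $1/(1+\varsigma)$ and input $Az'+\mathbf b$. Its state $x^+$ satisfies
$$
\varsigma^{-1}V\big((1+\varsigma)x^+-\sigma_R(u_0)\big)=z'+V\sigma_R(Az'+\mathbf b).
$$
So two layers realize (S) to any accuracy on bounded sets. Apply Lemma 6.2, and feed the output to a last layer with gate zero. ∎

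**Lemma 6.8 (A Rectifier from a Non-Affine Proximal Map).** There is $R_0$ such that the following holds for all $R\ge R_0$ and $b\ge1$. A program of types (A) and (S), with $\mathcal O(1)$ registers and size $\operatorname{poly}(b)$, computes $t_+$ within $2^{-b}$ for all $|t|\le2^b$.

*Proof.* By Assumption 3.4(a), continuity, and density, there are $R_0$ and $u_1,u_2,e\in E_{R_0}$ such that the Lipschitz function $\varrho(t):=\langle\operatorname{prox}(u_1+tu_2),e\rangle$ is not affine. Let $\mathcal V$ be the span of those functions $t\mapsto\varrho(at+a')$ which are differentiable at $-1$, $0$, and $1$. Each fixed element of $\mathcal V$ is computed exactly by $\mathcal O(1)$ instructions.

*Density.* For $\phi$ continuous on $[-1,1]$ and differentiable at these three points, put
$$
\mathcal D\phi:=\Big(\phi,\ \Big(\frac{\phi(\cdot)-\phi(z)}{\cdot-z}\Big)_{z=-1,0,1}\Big)\in C([-1,1])^4 .
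$$
We claim that the closure of $\mathcal D\mathcal V$ contains $\mathcal D\phi$ for every polynomial $\phi$. Let $\mathcal L$ be a bounded functional, given by four signed measures, which vanishes on $\mathcal D\mathcal V$. Let $\bar\varrho$ be a non-affine mollification of $\varrho$.

For fixed $a\ne0$ and almost every $a'$, the function $\varrho(a\cdot+a')$ belongs to $\mathcal V$, and its image under $\mathcal D$ is bounded locally uniformly in $a'$. Fubini's theorem therefore gives $\mathcal L\mathcal D[\bar\varrho(a\cdot+a')]=0$ for all $a\neq0$ and all $a'$. The map $\mathcal D$ is continuous on $C^1([-1,1])$, so we may differentiate $j$ times at $a=0$. This gives
$$
\bar\varrho^{(j)}(a')\,\mathcal L\mathcal D[t^j]=0 .
$$
Being Lipschitz and non-affine, $\bar\varrho$ is not a polynomial. Hence $\mathcal L\mathcal D[t^j]=0$ for all $j\ge0$, and the Hahn–Banach theorem proves the claim.

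*A step function.* Apply the claim to $\phi_0(t)=t+t(1-t^2)/4$. Take odd parts of the approximants and divide by their values at $1$. This yields an odd $\phi\in\mathcal V$ with
$$
|\phi(t)-\phi_0(t)|\le\tfrac1{16}\min\{t,1-t\}\qquad(0\le t\le1).
$$
Consequently $t+t(1-t)/8\le\phi(t)\le1$ on $[0,1]$. Each application of $\phi$ thus multiplies $t/(1-t)$ by at least $9/8$.

Let $\zeta:=2^{-b'}$ for an integer $b'\ge1$. For a suitable $q=\mathcal O(b')$, the function $H(t):=(1+\phi^{\circ q}(t/2))/2$ maps $[-2,2]$ into $[0,1]$. It satisfies $H(t)\le\zeta$ for $t\le-\zeta$, and $H(t)\ge1-\zeta$ for $t\ge\zeta$.

*The rectifier.* For $|t|\le1$, set $t_0=t$ and
$$
t_j=t_{j-1}-2^{-j}H(t_{j-1}-2^{-j}),\qquad j=1,\dots,b'.
$$
If $t\le0$, every argument of $H$ lies in $[-2,-\zeta]$, so $|t_{b'}-t|\le\zeta$. If $t\ge0$, then $\operatorname{dist}(t_j,[0,2^{-j}])\le j\zeta$. This follows by induction, treating separately the cases where $t_{j-1}-2^{-j}$ is at most $-\zeta$, at least $\zeta$, or in between. In both cases $t-t_{b'}$ lies within $(b'+1)2^{-b'}$ of $t_+$. Rescale by $2^b$ and take $b'=\mathcal O(b)$. ∎

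We use the following form of Kashin's theorem [8]. There is an absolute constant $\kappa\in(0,1]$ such that, whenever $m\ge2k$, some $U\in\mathbb R^{m\times k}$ with orthonormal columns satisfies $\|Uz\|_1\ge\kappa\sqrt m\,\|z\|$ for all $z$.

**Lemma 6.9 (Hiding Memory in a Query Point).** Let $k,b\ge1$ and $m:=\lceil16k/\kappa^2\rceil$. Let $q:\mathbb R^k\to\mathbb R^m$ be $1$-Lipschitz with $\|q(0)\|\le2^b$. There are basic programs $\operatorname{Enc}$ and $\operatorname{Dec}$, with $\mathcal O(k)$ registers and size $\operatorname{poly}(k,b)$, such that for every $\|z\|\le2^b$ the point $x:=\operatorname{Enc}(z,q(z))$ satisfies
$$
\|x-q(z)\|\le2^{-b},\qquad\|\operatorname{Dec}(x)-z\|\le2^{-b}.
$$

*Proof.* *A good grid.* Put $\vartheta:=2^{-b}/(2\sqrt m)$, and let $\beta\le1/4$. The ball $\{\|z\|\le2^b\}$ has a $\beta\vartheta$-net with at most $(3\cdot2^b/(\beta\vartheta))^k$ points. Choose $\theta$ uniformly in $[0,1]^m$. The probability that, at some net point, $k+1$ coordinates of $q(z)/\vartheta+\theta$ lie within $2\beta$ of $\mathbb Z$ is at most
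$$
\Big(\frac{3\cdot2^b}{\beta\vartheta}\Big)^k2^m(4\beta)^{k+1}.
$$
This is less than one for a suitable $\beta\ge2^{-\operatorname{poly}(k,b)}$. Fix $\theta$ outside this event. Then, for every $z$ in the ball, the set $I_z$ of coordinates of $q(z)/\vartheta+\theta$ within $\beta$ of $\mathbb Z$ has at most $k$ elements.

*Encoding.* With $\operatorname{fl}$ from Lemma 6.3(b), on a sufficiently large range, set
$$
x_i:=\vartheta\Big(\operatorname{fl}\big(q_i(z)/\vartheta+\theta_i\big)-\theta_i+\tfrac12+2^{-b-2}(Uz)_i\Big).
$$
Then $|x_i-q_i(z)|\le2\vartheta$, which gives the first bound.

*Decoding.* Compute $\xi_i:=x_i/\vartheta+\theta_i$ and $y_i:=2^{b+2}(\xi_i-\operatorname{fl}(\xi_i)-\frac12)$. For $i\notin I_z$, the fractional part of $\xi_i$ is $\frac12+2^{-b-2}(Uz)_i\in[\frac14,\frac34]$. Hence $y_i=(Uz)_i$ outside $I_z$.

Suppose that an estimate $z'$ has error $e:=z'-z$ with $\|e\|\le\varrho$. Put $\zeta:=\kappa\varrho/(8\sqrt m)$ and update
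$$
z'\gets z'-4U^\top d,\qquad d:=\operatorname{clip}_{[-\zeta,\zeta]}(Uz'-y).
$$
We have $\|d\|\le\kappa\varrho/8$ and $\sum_{i\in I_z}|(Ue)_i|\le\sqrt k\,\|e\|\le\frac\kappa4\sqrt m\,\|e\|$. For $i\notin I_z$, we have $d_i(Ue)_i\ge\zeta(|(Ue)_i|-\zeta)$. For $i\in I_z$, we have $d_i(Ue)_i\ge-\zeta|(Ue)_i|$. Summing gives
$$
\langle d,Ue\rangle\ge\zeta\big(\tfrac\kappa2\sqrt m\,\|e\|-m\zeta\big).
$$
The new squared error is therefore at most
$$
\|e\|^2-\tfrac{\kappa^2}2\varrho\|e\|+\tfrac{3\kappa^2}8\varrho^2\le\big(1-\tfrac{\kappa^2}8\big)\varrho^2 .
$$
The last inequality follows from convexity in $\|e\|\in[0,\varrho]$. Start from $z'=0$ and $\varrho=2^b$, and multiply $\varrho$ by $\sqrt{1-\kappa^2/8}$ after each update. After $\mathcal O(b)$ updates the error is at most $2^{-b}$. ∎

**Lemma 6.10 (Reading the Loss Without Losing Memory).** For $k\ge n$ there is $R_1=\mathcal O(k)$ with the following property. Let $R\ge R_1$, $b\ge1$, and $j<n$. There is a program of types (A), (R), (S), and (Q), with $R_1$ registers and size $\operatorname{poly}(k,b)$, which maps each $z\in\mathbb R^k$ with $\|z\|\le2^b$ to a point within $2^{-b}$ of
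$$
\big(z,\ \partial_jg(\sigma_R(u))\big),
$$
uniformly in $g\in\mathfrak G$. Here $u\in E_n$ consists of the first $n$ entries of $z$.

*Proof.* Take $m$ from Lemma 6.9, and $p,\rho,W$ for this $m$. We choose parameters $\alpha,b',b''$ in this order. Put $\epsilon:=2^{-b}/(8(1+\lambda))$.

First choose $\alpha\ge2^{-\mathcal O(m+b)}$ so small that the second bound of Lemma 6.6 is at most $\epsilon^2$ for all $\|u\|\le2^b$. Put $q(z):=(1-\alpha)\sigma_m(u)+\alpha p$. Since $\sigma_m=P_m\sigma_R$ on $E_m$, this is computed by (A) and (S).

Next choose $b'=\mathcal O(m+b)$ with $2^{-b'}\le\min\{\epsilon,\alpha\rho/2\}$ and $\|q(0)\|\le2^{b'}$. Apply Lemma 6.9 with $b'$, and compute $x=\operatorname{Enc}(z,q(z))$. This point has the form required in Lemma 6.6. So $x=\sigma_m(\bar u)$ for some $\bar u\in E_m$ with
$$
\|\bar u\|\le2^{\mathcal O(m+b)},\qquad\|\operatorname{prox}(\bar u)-\operatorname{prox}(u)\|\le\epsilon .
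$$

Now put $\nu:=2^{-b''}$. Keep $x$ in its registers, and apply Proposition 6.5 to the map
$$
v\longmapsto\sigma_m(v)+\nu v-x\qquad\text{on }E_m .
$$
This map belongs to $\mathcal F_{m,b''}$ for $b''$ at least a suitable multiple of $m+b$. It is evaluated exactly by (A) and (S). Its zero $v_\nu$ satisfies
$$
0\le\langle\sigma_m(v_\nu)-\sigma_m(\bar u),\,v_\nu-\bar u\rangle=-\nu\langle v_\nu,\,v_\nu-\bar u\rangle,
$$
so $\|v_\nu\|\le\|\bar u\|$. The output $u'$ of the solver therefore satisfies
$$
\|\sigma_m(u')-x\|\le\nu(\|\bar u\|+1),\qquad\|\operatorname{prox}(u')-\operatorname{prox}(\bar u)\|^2\le\nu(\|\bar u\|+1)(2\|\bar u\|+1),
$$
where the second bound uses (2.1).

The program $\operatorname{Dec}$ is $2^{\operatorname{poly}(k,b)}$-Lipschitz and does not depend on $b''$. So some $b''=\operatorname{poly}(k,b)$ ensures
$$
\|\operatorname{Dec}(\sigma_m(u'))-z\|\le2\epsilon,\qquad\|\sigma_R(u')-\sigma_R(u)\|\le2\epsilon .
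$$
Finally, apply (Q) at $u'$ with $\delta=\epsilon$, retaining $\sigma_m(u')$ and $\Delta_jg(\sigma_R(u'))$. Then apply $\operatorname{Dec}$ to the former. The total error is at most $2\epsilon+3\lambda\epsilon\le2^{-b}$. Every stage uses $\mathcal O(k)$ registers, independently of $b$. ∎

*Proof of Theorem 3.5.* Take $n$ and $b$ from Algorithm 1. Let $k=3n+\mathcal O(1)$ count the registers of the solver together with $n$ spare ones. Choose $R=\mathcal O(N)$ with $R\ge R_0$, large enough to hold the $R_1$ registers of Lemma 6.10 and the scratch registers of Lemma 6.8. This choice does not depend on the precisions used below.

By Lemma 6.1, $F_{g,R}\in\mathcal F_{n,b}$. The solver finds its zero within $\omega\varepsilon/8$. We transform the solver in three stages, each changing its output by at most $\omega\varepsilon/24$.

1. Replace each oracle call by $n$ applications of Lemma 6.10, which collect $P_n\nabla g(\sigma_R(u))$ in the spare registers. Then form (6.1) by (A) and (S). With precision $b'$ in that lemma, the call is executed with error $\operatorname{poly}(n)2^{-b'}$. By Lemma 6.2, $b'=\operatorname{poly}(N)$ suffices. The new program has size $\operatorname{poly}(N)$.
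2. Replace each instruction (R) using Lemma 6.8. By Lemma 6.2, applied to the program from the first stage, $\operatorname{poly}(N)$ bits of precision suffice. The result has $\operatorname{poly}(N)$ instructions, all of types (A), (S), and (Q).
3. Apply Lemma 6.7.

We obtain a PEO of rank $R$, width $2$, and depth $\operatorname{poly}(N)$. It returns $\sigma_R(\tilde u)$, where $\tilde u\in E_n$ lies within $\omega\varepsilon/4$ of the zero of $F_{g,R}$. Lemma 6.1 completes the proof. ∎

### 6.6. Objective Bounds and the Lower Bound

*Proof of Theorem 3.6.* Both $S_\eta(g)$ and $\mathcal G(g)$ have norm at most $D+1$. On that ball, $g$ is $\sqrt r$-Lipschitz by (iii). Proposition 3.2 and (3.2) give the first claim. In both constructions, $\mathcal G(g)=P_m\operatorname{prox}(u)$ for some $m$ and $u$. If $f=\iota_C$, this point lies in $P_m(C)\subseteq C$. Then $f$ vanishes at both points, and the second claim follows. ∎

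*Proof of Proposition 3.7.* Put $L:=L_\eta\ge2$. We use losses $g_i(x)=\psi_i(\langle x,e_0\rangle)$ for $i=0,1$. Choose $\psi_0$ with $\psi_0'(t)=L^{-1}\operatorname{clip}_{[-1,1]}(t-1)$, and run the method on $g_0$.

The $e_0$-coordinates of its queries cut $[0,1/2]$ into at most $Q+1$ intervals. On each such interval $[a,a+l]$, put
$$
\chi(t):=\frac{(t-a)^2(a+l-t)^2}{2l^2},
$$
and put $\chi=0$ elsewhere. Then $\chi\in C^1$, and $-\frac12\le\chi''\le1$ almost everywhere. Moreover,
$$
\int\chi=\sum\frac{l^3}{60}\ge\frac1{480(Q+1)^2}.
$$
Set $\psi_1:=\psi_0-\chi/L$. Then $0\le\psi_1''\le3/(2L)\le1$ and $|\psi_1'|\le1/L$, so both losses are admissible. They agree at all queries, so the method returns the same point for both.

The forward–backward iterates remain on the segment $[0,1]e_0$. They are the Euler steps of size $1/L$, from $t=0$, for $\dot t=V_i(t)$, where
$$
V_0(t)=1-t,\qquad V_1(t)=1-t+\chi'(t).
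$$
On $[0,1]$, both fields are nonincreasing, $2$-Lipschitz, and take values in $[0,1]$. Hence the Euler error at time $1$ is at most $(e^2-1)/(2L)\le8\eta$.

Let $\tau_i$ be the time at which the exact solution reaches $1/2$. Then $\tau_0=\ln2$, and $\tau_1\le1$ because $V_1\ge1/2$ on $[0,1/2]$. Convexity of $v\mapsto1/v$ and integration by parts give
$$
\tau_1-\tau_0\ge-\int_0^{1/2}\frac{\chi'(t)}{(1-t)^2}\,dt=\int_0^{1/2}\frac{2\chi(t)}{(1-t)^3}\,dt\ge\frac1{240(Q+1)^2}.
$$
At time $1$, the exact solutions equal $1-\frac12e^{\tau_i-1}$. These values differ by at least $(\tau_1-\tau_0)/e$. Therefore
$$
2\varepsilon+16\eta\ge\frac1{240\,e\,(Q+1)^2},
$$
which implies the claim. ∎
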